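# Stable non-synchronous equilibria of the high-dimensional Kuramoto model under digraphs need asymptotically twice as many oscillators as dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical Kuramoto oscillators on the unit sphere of $\mathbf R^n$, coupled through a digraph with a spanning tree, synchronize exponentially if they start in an open hemisphere. We determine, to leading order in $n$, how many oscillators are needed before a non-synchronous equilibrium can be Lyapunov stable. With $m<2n-Cn^{39/40}$ oscillators, where $C$ is an absolute constant, every such equilibrium is exponentially unstable, whatever the nonnegative weights are. We also give a lower bound on the rate of instability. With $m\ge2n+1$ and $n\ge2$, we construct strongly connected digraphs having Lyapunov stable non-synchronous equilibria in any cap larger than a hemisphere. The threshold is therefore $(2+o(1))n$.

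## 1 Introduction

The high-dimensional Kuramoto model, or Lohe model, replaces the phases of the classical model by unit vectors $r_1,\dots,r_m\in\mathbf R^n$, $n\ge2$. For identical oscillators, in a co-rotating frame, it reads
$$\dot r_i=k\sum_{j=1}^m a_{ij}\big(r_j-(r_i^Tr_j)r_i\big),\qquad i=1,\dots,m,\tag{1}$$
where $k>0$ and $A=(a_{ij})$ is the nonnegative adjacency matrix of a digraph.

Lageman and Sun [1] proved synchronization from an open hemisphere when the digraph has a spanning tree. Zhang and Zhu [2] showed that the convergence is exponential, using a matrix Riccati equation for the errors and a total error function. The exact rate was found in [3].

Outside the hemisphere, symmetry matters. For connected undirected graphs and $n\ge3$, Markdahl, Thunberg and Gonçalves [4] proved that every non-synchronous equilibrium is exponentially unstable, and deduced almost global synchronization. Their argument needs a symmetric Jacobian. Sidorenko and Thunberg [5], working with a discrete-time version of (1), recently showed that exponential instability fails for digraphs. Their directed cycle of $n$ antipodal pairs gives an equilibrium of (1) with $m=2n$ and a nilpotent Jacobian. They do not establish its stability, but they construct attracting rotations for $n=2,3$. To our knowledge, it has remained open whether substantially fewer than $2n$ oscillators can avoid exponential instability.

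In this paper we show that they cannot. Let $L$ be the Laplacian and $\Lambda(E)$ the diagonal error matrix in the Riccati equation of [2]. At a non-synchronous equilibrium of a digraph with a spanning tree, $\Lambda(E)-L$ has a positive Perron root $\rho$. We prove that the Jacobian has an eigenvalue with real part at least
$$k\Big(1-\frac m{2n}-Cn^{-1/40}\Big)\rho .$$
No symmetry, balance, or bound on the ratios of the weights is assumed. Conversely, $2n+1$ oscillators suffice for a Lyapunov stable non-synchronous equilibrium arbitrarily close to a hemisphere. The lower bound concerns equilibria, and does not exclude other attractors.

Section 2 states the problem and collects the tools. Section 3 proves the lower bound. Section 4 gives the examples, and Section 5 concludes.

## 2 Preliminaries and Problem Statement

There is an edge from $j$ to $i$ when $a_{ij}>0$. Self-loops do not affect (1), so we take $a_{ii}=0$ and $L=\operatorname{diag}(A\mathbf 1)-A$. Following [2], put
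$$e_{ij}=1-r_i^Tr_j,\qquad E=(e_{ij}),\qquad \alpha_i(E)=\sum_ja_{ij}e_{ij},\qquad \Lambda(E)=\operatorname{diag}\alpha(E).$$
Write $P_x=I-xx^T$ for a unit vector $x$. For a square matrix $X$, let $\mu(X)$ be the largest real part of an eigenvalue, and let $X[U]$ be the principal submatrix on $U$.

Let $M=\Lambda(E)-L$. Its off-diagonal entries are nonnegative, and (1) reads $\dot r_i=k\sum_jM_{ij}r_j$. At an equilibrium,
$$\sum_jM_{ij}r_j=0\quad\text{for all }i,\tag{2}$$
and the Jacobian is $kJ$, where
$$(J\xi)_i=P_{r_i}\sum_jM_{ij}\xi_j,\qquad \xi_j\perp r_j .$$

**Definition 2.1.** An equilibrium is *non-synchronous* if $E\ne0$, and *exponentially unstable* if $\mu(J)>0$. Let $m_*(n)$ be the least $m$ for which (1) has a Lyapunov stable non-synchronous equilibrium under some weighted digraph with a spanning tree.

The problem is to determine the growth of $m_*(n)$.

**Lemma 2.1.** *If the digraph has a spanning tree, then $\mu(M)>0$ at every non-synchronous equilibrium. If it is strongly connected, and $\beta^TL=0$, $\beta^T\mathbf 1=1$, then $\mu(M)\ge\beta^T\alpha(E)$.*

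*Proof.* Let node 1 be a root, $x_i=e_{i1}$ and $U=\{i:x_i>0\}$. By (2), $Mx=M\mathbf 1=\alpha(E)$. Choose a strongly connected component $V$ of the subgraph on $U$ that receives no edge from $U\setminus V$. It receives an edge from outside $U$, so $M[V]x_V=\alpha(E)_V$ is nonnegative and nonzero. Multiplying by the positive left Perron vector of $M[V]$ gives $\mu(M)\ge\mu(M[V])>0$.

In the strongly connected case $\beta>0$, and $M$ has a right Perron vector $y>0$. Since $t-1\ge\log t$,
$$\mu(M)=\beta^T\alpha(E)+\sum_{i,j}\beta_ia_{ij}\Big(\frac{y_j}{y_i}-1\Big)\ge\beta^T\alpha(E)-\beta^TL\log y=\beta^T\alpha(E).\qquad\square$$

We use the following standard facts on M-matrices and walk expansions [6, 7].

**Lemma 2.2.** *Let $\sigma>\mu(M)$ and $G=(\sigma I-M)^{-1}$.*

1. *$G\ge0$, and its entries do not increase when nodes or off-diagonal entries of $M$ are deleted. The principal minors of $\sigma I-M$ are positive, and $G_{ij}G_{jl}\le G_{il}G_{jj}$.*
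2. *$\det G[U]=\det(\sigma I-M)[U^c]/\det(\sigma I-M)$. This quantity is submultiplicative over disjoint sets $U$ and nondecreasing in the off-diagonal entries of $M$.*
3. *For $i\ne j$, $G_{ij}=\sum_\gamma M(\gamma)\det G[\gamma]$. The sum is over sequences $\gamma=(i,i_1,\dots,j)$ of distinct nodes, and $M(\gamma)$ is the product of the entries of $M$ along $\gamma$.*

The last assertion of (2) follows from (1) by deleting the nodes of $U$ one at a time.

**Lemma 2.3** ([8, 9]). *For every metric $d$ on $m\ge2$ points and every $R>0$, there is a random partition into sets of diameter at most $R$ that separates any $i,j$ with probability at most $C\,d(i,j)\log m/R$, where $C$ is absolute.*

**Lemma 2.4** ([10]). *Let a point lie on a smooth manifold of equilibria of codimension $l$ of a smooth vector field. Suppose that the Jacobian there has $l$ eigenvalues with negative real parts. Then the point is Lyapunov stable, and every nearby solution converges exponentially to a point of the manifold.*

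## 3 Exponential instability of non-synchronous equilibria

The trace of $e^{tJ}$ is a sum over closed walks, each carrying the trace of a product of projections $P_{r_i}$. If $M$ is unstable and $J$ is not, these projections must cancel all $n$ dimensions along long walks. We show that, on average, each distinct node on a walk cancels at most one dimension. We then compare the number of distinct nodes with $\operatorname{rank}M\le m-n$.

Fix the scales
$$\delta=n^{-1/20},\qquad t_0=\delta^{-2},\qquad w=\delta^{-6},\qquad \tau=\delta^{-7},\qquad T=\delta^{-8}.$$
Until Section 3.3 we assume that $n$ exceeds a large absolute constant, that the $r_i$ span $\mathbf R^n$, and that
$$m\le2n,\qquad \mu(M)=1,\qquad 0\le\lambda:=\mu(J)\le\tfrac12-2\delta.\tag{3}$$
By (2), zero is an eigenvalue of $M$ of multiplicity at least $n$. All implied constants are absolute. A hat denotes the Laplace transform, $*$ denotes convolution on $[0,\infty)$, and integrals without limits are over $[0,\infty)$.

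Let $G(s)=(sI-M)^{-1}$, and let $M^{(i)}$ be $M$ with node $i$ deleted. Define
$$z(t)=\operatorname{tr}e^{tM},\quad p_i(t)=(e^{tM})_{ii},\quad z_i(t)=z(t)-\operatorname{tr}e^{tM^{(i)}},\quad \Delta(t)=nz(t)-\operatorname{tr}e^{tJ}.$$
Choose $c\ge1$ with $N=M+cI\ge0$, and expand $e^{tM}=e^{-ct}e^{tN}$ in walks. Then $z_i$ counts the closed walks through $i$. A product of orthogonal projections has trace at most $n$, so
$$0\le p_i\le z_i\le z=\sum_jp_j,\qquad p_i(t)\le e^t,\qquad \Delta\ge0.$$
Cramer's rule gives
$$\hat z_i=-G_{ii}'/G_{ii},\qquad\text{that is,}\qquad z_i*p_i=tp_i.\tag{4}$$
Since $|\operatorname{tr}e^{tJ}|\le mne^{\lambda t}$, we also have
$$\int_{t_0}^\infty e^{-st}|\Delta-nz|\,dt\le1\qquad(s\ge\lambda+\delta).\tag{5}$$

We now impose the projections one at a time. Let $J_i$ be the compression of $M\otimes I_n$ to $\{\xi:\xi_j\perp r_j\text{ for }j\le i\}$. Put $\Delta_i=\operatorname{tr}e^{tJ_{i-1}}-\operatorname{tr}e^{tJ_i}$, so that $\Delta=\sum_i\Delta_i$.

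An *excursion* from $i$ is a walk $\gamma=(i,i_1,\dots,i_{l-1},i)$, $l\ge1$, whose interior nodes differ from $i$. Put
$$\nu_i(t)=\sum_\gamma N(\gamma)\,e^{-ct}\frac{t^{l-1}}{(l-1)!}.$$
Let $K_i(t)$ be the same sum with each term multiplied by $Q_{i_1}\cdots Q_{i_{l-1}}$, where $Q_j=P_{r_j}$ for $j<i$ and $Q_j=I$ for $j>i$. Then $\|K_i(t)\|\le\nu_i(t)\le(1+c)e^t$. With $P=P_{r_i}$, define the measures
$$U=\sum_{l\ge0}\nu_i^{*l},\qquad B=\sum_{l\ge0}K_i^{*l},\qquad B^\circ=\sum_{l\ge0}P(K_iP)^{*l}.$$
For large $s$, Schur complements at node $i$ give
$$\frac1{G_{ii}}=(s+c)(1-\hat\nu_i),\qquad \frac{\det(sI-J_{i-1})}{\det(sI-J_i)}=(s+c)\frac{\det(I-\hat K_i)}{\det(I-P\hat K_iP)}.$$
Taking logarithmic derivatives and inverting the transforms, we obtain
$$z_i=e^{-ct}+(t\nu_i)*U,\qquad \Delta_i=e^{-ct}+\operatorname{tr}\big((tK_i)*(B-B^\circ)\big).\tag{6}$$

**Lemma 3.1.** *Let $K$ be a complex matrix with $\|K\|\le\ell<1$, and let $P=P_r$. Then $(I-K)^{-1}-\sum_{l\ge0}P(KP)^l$ has trace norm at most $1/(1-\ell)$.*

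*Proof.* Put $X=(I-K)^{-1}$. The sum is the inverse of the compression of $I-K$ to $r^\perp$, extended by zero. Hence the difference is the rank-one matrix $Xrr^TX/(r^TXr)$. Since $r=(I-K)Xr$, we have $\operatorname{Re}r^TXr\ge(1-\ell)\|Xr\|^2$. Likewise $\operatorname{Re}r^TXr\ge(1-\ell)\|X^*r\|^2$. The trace norm is $\|Xr\|\,\|X^*r\|/|r^TXr|$, and the bound follows. $\square$

**Lemma 3.2.** *(i) For $s>1$, we have $\hat\nu_i(s)<1$ and $\hat\Delta_i(s)\le\hat z_i(s)\le2/(s-1)$.*

*(ii) If $s\ge0$ and $\int_0^{t_0}e^{-st}\nu_i\,dt\le1$, then $\int_0^{t_0}e^{-st}z_i\,dt\le t_0+1$.*

*Proof.* (i) The function $p_i=e^{-ct}*U$ has a finite transform for $s>1$, so $\hat\nu_i(s)<1$. Then (6) and Lemma 3.1 give $\hat\Delta_i\le\hat z_i$. Convexity gives $(s-1)|\hat\nu_i'(s)|\le1-\hat\nu_i(s)$, and the last inequality follows from (6).

(ii) Let $X_1,X_2,\dots$ be independent, with density $e^{-st}\nu_i(t)$ on $[0,t_0]$ and the remaining mass at $+\infty$. The term $(t\nu_i)*U$ contributes
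$$\mathbb E\sum_{l:\,X_1+\dots+X_l\le t_0}X_l\le t_0.$$
The term $e^{-ct}$ contributes at most 1. $\square$

We also need a version of (i) for $s\le1$, where the Laplace transforms may diverge. Put
$$\varphi_s(t)=\exp\Big(-st-\frac{t^2}{2T^2}\Big),\qquad u_i(s)=\sum_{l\ge0}\Big(\int_0^\tau e^{-st}\nu_i\,dt\Big)^l,$$
$$\Psi_i(s)=u_i(s)\int_0^\tau te^{-st}\nu_i\,dt+\int_\tau^\infty t\varphi_s(t)\,u_i(s+t/T^2)\,\nu_i(t)\,dt.$$
The function $\Psi_i$ is continuous and nonincreasing, with values in $[0,\infty]$. It is finite exactly when $u_i(s)$ is finite. Moreover, $\Psi_i(2)\le\hat z_i(2)\le2$.

**Lemma 3.3.** *If $s\ge0$ and $\Psi_i(s)\le w$, then*
$$\int\varphi_sz_i=(1+O(\delta))\Psi_i(s)+O(1),\qquad \int\varphi_s\Delta_i\le(1+O(\delta))\int\varphi_sz_i.$$

*Proof.* Drop the index $i$. Split $\nu=\nu_0+\nu_1$ and $K=K_0+K_1$ according as $t\le\tau$ or $t>\tau$. Form $U_0,B_0,B_0^\circ$ from the short parts $\nu_0,K_0$.

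For $s'\ge s$, the probability measure $e^{-s't}U_0(dt)/u(s')$ has mean $u(s')\int te^{-s't}\nu_0\le w$. Jensen's inequality and $e^{-x^2/2}\ge1-x$ therefore give, for $x\ge0$,
$$u(s+x)\ge e^{-wx}u(s),\qquad \int\varphi_{s'}\,dU_0\ge(1-w/T)\,u(s').\tag{7}$$
Let
$$Y=\int t\varphi_s(t)\,u(s+t/T^2)\,\nu(t)\,dt.$$
The first inequality in (7) gives $(1-O(\delta))\Psi(s)\le Y\le\Psi(s)$. The second, together with $\varphi_s(t+t')=\varphi_s(t)\varphi_{s+t/T^2}(t')$, gives
$$\int\varphi_s\cdot\big((t\nu)*U\big)\ge(1-\delta)Y.\tag{8}$$

For the upper bounds, expand $B=\sum_lB_0*(K_1*B_0)^{*l}$, and expand $B^\circ$ in the same way. The difference of the $l$-th terms telescopes into $l+1$ products, each containing one factor $B_0-B_0^\circ$.

Consider one such product in (6). Fix the time $t$ of the factor $tK$ and the times $t_1,\dots,t_l$ of the factors $K_1$. Let $\bar t$ be the sum of these times and $s'=s+\bar t/T^2$. If $\omega$ is a centered Gaussian variable of variance $T^{-2}$, then
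$$\varphi_s(\bar t+t')=\varphi_s(\bar t)\,\mathbb E\,e^{-(s'+\mathrm i\omega)t'}.$$
Integrating over the remaining times thus replaces the $l+1$ short factors by their transforms at $s'+\mathrm i\omega$. Both $\hat B_0$ and $\hat B_0^\circ$ have norm at most $u(s')$. By Lemma 3.1, their difference has trace norm at most $u(s')$. Furthermore,
$$\varphi_s(\bar t)\,u(s')^{l+1}\le\varphi_s(t)u(s+t/T^2)\prod_{j=1}^l\varphi_s(t_j)u(s+t_j/T^2).$$
Each integration against $\nu_1(t_j)$ contributes at most $\Psi(s)/\tau\le\delta$. Hence
$$\int\varphi_s\operatorname{tr}\big((tK)*(B-B^\circ)\big)\le Y\sum_{l\ge0}(l+1)\delta^l.$$
The same expansion of $U$ bounds the left side of (8) above by $Y/(1-\delta)$. Both claims now follow from (6) and (8). $\square$

We distinguish two cases, according to whether some $\Psi_i(\lambda+\delta)$ exceeds $w$.

### 3.1 The case of early growth

**Proposition 3.1.** *If $\max_i\Psi_i(\lambda+\delta)>w$, then $m\ge2n-O(\delta n)$.*

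*Proof.* By continuity, choose $s\in[\lambda+\delta,2]$ with $\max_i\Psi_i(s)=w$. Put
$$D_i=\int\varphi_sz_i,\qquad W=\int_{t_0}^\infty\varphi_sz.$$
Lemma 3.2(ii) gives $D_i\le W+t_0+1$. By Lemma 3.3, it follows that $W\ge w/2$, and so $D_i\le(1+O(\delta))W$. From (5), $\Delta\ge0$ and Lemma 3.3,
$$nW\le1+(1+O(\delta))\sum_iD_i.\tag{9}$$

Let $g_i=\delta^{-1}\int_0^1e^{-t/\delta}p_i\,dt$, so that $0\le g_i\le1/(1-\delta)$. Every eigenvalue of $\delta^{-1}G(1/\delta)$ has positive real part, and at least $n$ of them equal 1. Thus $\sum_ig_i\ge\delta^{-1}\operatorname{tr}G(1/\delta)-1\ge n-1$. Consequently
$$\sum_i(1-g_i)D_i\le\Big(\max_iD_i\Big)\sum_i(1-g_i)_+\le\big(m-n+O(\delta n)\big)W.\tag{10}$$

For $t\le4T^2$ and $t'\le1$, we have $\varphi_s(t+t')\ge\varphi_s(t)e^{-t'/\delta}$. For $t\ge4T^2$, we have $\varphi_s(t)z(t)\le me^{-t}$. By (4) and Lemma 3.2(ii),
$$\sum_ig_iD_i\le1+\delta^{-1}\!\int t\varphi_sz\le2+\delta^{-1}\big(mt_0(t_0+1)+4T^2W\big)=O(\delta nW).$$
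Adding this to (10) and using (9) gives $n\le m-n+O(\delta n)$. $\square$

### 3.2 The case of late growth

Now assume that $\Psi_i(\lambda+\delta)\le w$ for all $i$. The relevant walks may then last a time of order $n$, as in the cycle of antipodal pairs, and we need a sharp bound on their duration. Put
$$\sigma=1+\delta,\qquad \lambda_1=\lambda+2\delta,\qquad \varrho=\sigma-\lambda_1,\qquad \mathbb D=\{s:|s-\lambda_1|\le\varrho\},$$
and let $\chi(s)=\det(sI-M)$. By (3), $\varrho>\lambda_1$, so $0$ lies inside $\mathbb D$.

**Lemma 3.4.** *In this case $G_{ii}(\sigma)\le1/\varrho$ for all $i$, and $|\chi(s)|\le e^{O(\delta n)}\chi(\sigma)$ on $\mathbb D$.*

*Proof.* Write $G=G(\sigma)$. By Lemma 2.2,
$$d(i,j)=\log\frac{G_{ii}G_{jj}}{G_{ij}G_{ji}}$$
is a metric, possibly with infinite values. It is a directed version of the walk distance of [11].

**Claim 1:** $\sum_{i\ne j}M_{ij}G_{ji}(1-e^{-d(i,j)})\le2m$.

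This is an analogue of Foster's theorem on effective resistances. The matrix
$$\mathcal L=\operatorname{diag}(G^T\mathbf 1)\,(\sigma I-M)\operatorname{diag}(G\mathbf 1)$$
has nonpositive off-diagonal entries $-c_{ij}$, and positive row and column sums. By the maximum principle, $\mathcal H=\mathcal L^{-1}$ satisfies $0\le\mathcal H_{ij}\le\min(\mathcal H_{ii},\mathcal H_{jj})$. The formula for $d$ is unchanged if $G$ is replaced by $\mathcal H$, and $M_{ij}G_{ji}=c_{ij}\mathcal H_{ji}$. Using $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$, we get
$$\mathcal H_{ji}(1-e^{-d(i,j)})\le\mathcal H_{ii}+\mathcal H_{jj}-\mathcal H_{ij}-\mathcal H_{ji}.$$
The matrix $\mathcal L+\mathcal L^T$ is the Laplacian with weights $c_{ij}+c_{ji}$ plus a positive diagonal matrix. So the sum in the claim is at most
$$\operatorname{tr}\big((\mathcal L+\mathcal L^T)\mathcal H\big)=m+\operatorname{tr}(\mathcal L^{-1}\mathcal L^T).$$
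If $\mathcal L^Tx=\zeta\mathcal Lx$ with $x\neq0$, then $x^*\mathcal Lx\ne0$ and $\zeta=\overline{x^*\mathcal Lx}/x^*\mathcal Lx$ has modulus one. This proves Claim 1.

Lemma 2.2(3) gives $G_{ij}\ge M_{ij}(G_{ii}G_{jj}-G_{ij}G_{ji})$, and hence $M_{ij}G_{ji}\le1/(e^{d(i,j)}-1)$. The pairs with $d>2\log m$ therefore contribute at most 2 to $\sum_{i\ne j}M_{ij}G_{ji}$. For the other pairs, $d\le(1+2\log m)(1-e^{-d})$.

Apply Lemma 2.3 to $\min(d,2R)$ with $R=\delta^{-2}$. By Claim 1, some partition into clusters of $d$-diameter at most $R$ satisfies
$$\kappa:=\sum_{i,j\text{ separated}}M_{ij}G_{ji}=O(\delta n).\tag{11}$$
Let $M_0$ be the block diagonal part of $M$ for this partition.

**Claim 2:** $\mu(M_0)\le\lambda_1$ and $G_{ii}\le1/\varrho$.

Lemma 3.3 gives $\int\varphi_{\lambda+\delta}z\le2mw\le n^2$. Let $l=\lceil\delta^{-4}\rceil$. Splitting the next integral at $T$, and using $z\le me^t$ beyond $T$, we obtain
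$$\operatorname{tr}G^l=\int\frac{t^{l-1}e^{-\sigma t}}{(l-1)!}\,z\,dt\le\frac{2n^2}{(1-\lambda)^l}+m\Big(\frac2\delta\Big)^le^{-\delta T/2}\le\frac{3n^2}{(1-\lambda)^l}.$$

On a cluster $V$, the ratio $\mathcal H_{ij}/\sqrt{\mathcal H_{ii}\mathcal H_{jj}}$ lies in $[e^{-R},1]$. Hence $e^{-R}X\le G[V]\le X$ entrywise, for a positive matrix $X$ of rank one. It follows that
$$\operatorname{tr}G^l\ge e^{-R}\operatorname{tr}(G[V]^{l-1}X)=e^{-R}\mu(G[V]^{l-1}X)\ge e^{-R}\mu(G[V])^l.$$
Thus $\mu(G[V])\le(1+O(\delta^2))/(1-\lambda)\le1/\varrho$. This bounds the diagonal entries of $G$. Since $(\sigma I-M[V])^{-1}\le G[V]$, it also gives $\mu(M[V])\le\sigma-\varrho=\lambda_1$. This proves Claim 2.

Call a simple cycle *crossing* if it meets at least two clusters. Grouping permutations by their crossing cycles gives
$$\chi(s)=\sum_{\mathcal F}(-1)^{|\mathcal F|}\Big(\prod_{\gamma\in\mathcal F}M(\gamma)\Big)\det(sI-M_0)[V_{\mathcal F}].$$
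Here $\mathcal F$ runs over families of disjoint crossing cycles, and $V_{\mathcal F}$ is the set of unused nodes.

By Claim 2, the principal minors of $\lambda_1I-M_0$ are nonnegative. Each determinant on the right is therefore a polynomial in $s-\lambda_1$ with nonnegative coefficients, so on $\mathbb D$ its modulus is largest at $\sigma$. By Lemma 2.2(2) and (3),
$$|\chi(s)|\le\det(\sigma I-M_0)\prod_{\gamma\text{ crossing}}\big(1+M(\gamma)\det G[\gamma]\big)\le e^\kappa\det(\sigma I-M_0).$$
In the last step, each crossing cycle is viewed as a separated pair $(i,j)$ followed by a simple path from $j$ to $i$.

Finally, with $M_x=M_0+x(M-M_0)$,
$$\log\frac{\det(\sigma I-M_0)}{\chi(\sigma)}=\int_0^1\operatorname{tr}\big((M-M_0)(\sigma I-M_x)^{-1}\big)\,dx\le\kappa.$$
The lemma follows from (11). $\square$

**Proposition 3.2.** *If $\max_i\Psi_i(\lambda+\delta)\le w$, then $m\ge2(1-\lambda)n-O(\sqrt\delta\,n)$.*

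*Proof.* For $\operatorname{Re}s>1$, put
$$\psi(s)=\frac{\hat\Delta(s)}n=\operatorname{tr}G(s)-f(s),\qquad f(s)=\frac1n\operatorname{tr}(sI-J)^{-1}.$$
By (3), $f$ is analytic on $\operatorname{Re}s\ge3/4$, with $f,f'=O(n)$ there. Hence $\psi(s)\to\infty$ as $s\downarrow1$. On the other hand, $\psi(s)\le4/(s-1)$ by Lemma 3.2. Choose $s_1\in(1,\sigma)$ with $\psi(s_1)=w$, and let
$$\theta=-\psi'(s_1)/w>0$$
be the mean duration under the weight $e^{-s_1t}\Delta(t)$.

**Claim 3:** $\displaystyle\theta\le\operatorname{tr}G(s_1)-\frac{1-2\lambda}{1-\lambda}\,n+O(\sqrt\delta\,n)$.

This is an inequality of Bernstein type. The Blaschke factor
$$b(s)=\frac{\varrho s}{\varrho^2-\lambda_1^2+\lambda_1s}$$
has modulus one on $\partial\mathbb D$. It satisfies $b(\sigma)=1$ and
$$\frac{b'}b(s_1)=\frac{1-2\lambda}{1-\lambda}+O(\delta).\tag{12}$$
Since $s^n$ divides $\chi$, the function $F=\chi/b^n$ is a polynomial of degree $m$. Lemma 3.4 and the maximum principle give $|F|\le e^{O(\delta n)}F(\sigma)$ on $\mathbb D$.

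We have $F'/F=\psi+h$, where $h=f-nb'/b$. The function $h$ is real on the real axis and analytic on $\operatorname{Re}s\ge3/4$, with $h,h'=O(n)$. In particular, $F(\sigma)\le e^{O(\delta n)}F(s_1)$.

The function $\Theta=F'-hF$ continues $F\psi$ analytically to the half-disc
$$\mathbb H=\{s:|s-s_1|\le\sqrt\delta,\ \operatorname{Re}s\le s_1\}.$$
This set lies within distance $O(\delta)$ of $\mathbb D$. Outside $\mathbb D$, we have $|F(s)|\le(|s-\lambda_1|/\varrho)^m\max_{\mathbb D}|F|$. Together with Cauchy's estimate for $F'$ on discs of radius $\delta$, this shows that the subharmonic function $v=\log|\Theta/\Theta(s_1)|$ is at most $O(\delta n)$ on $\mathbb H$.

A better bound holds on the diameter of $\mathbb H$. Since $\Delta\ge0$,
$$|\psi(s_1+\mathrm iy)|\le w,\qquad |\operatorname{Im}\psi(s_1+\mathrm iy)|\le w\min(1,\theta|y|).$$
Also $\operatorname{Im}h(s_1+\mathrm iy)=O(n|y|)$ and $\partial_y\log|F(s_1+\mathrm iy)|=-\operatorname{Im}(\psi+h)$. Therefore
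$$v(s_1+\mathrm iy)\le O(ny^2)+w\min(|y|,\theta y^2).$$

The arc of $\mathbb H$ has harmonic measure $O(x/\sqrt\delta)$ at $s_1-x$. The Poisson kernel of the half-plane at that point is at most $x/(\pi y^2)$. Hence
$$\frac{v(s_1-x)}x\le O(\sqrt\delta\,n)+\frac1\pi\int_{-\sqrt\delta}^{\sqrt\delta}\big(O(n)+w\min(|y|^{-1},\theta)\big)\,dy.$$
As $x\downarrow0$, the left side tends to $-(\Theta'/\Theta)(s_1)=\theta-(F'/F)(s_1)$. Thus
$$\theta\le\frac{F'}F(s_1)+O\big(\sqrt\delta\,n+w\log(2+\theta)\big).$$
Since $(F'/F)(s_1)=O(n)$, this forces $\theta=O(n)$, and the logarithmic term is then $O(\sqrt\delta\,n)$. Claim 3 follows from $F'/F=\operatorname{tr}G-nb'/b$ and (12).

Now put $D_i=\hat z_i(s_1)$ and $g_i=(1-\lambda)G_{ii}(s_1)$. Lemma 3.2 and (5) give
$$nw\le\sum_iD_i,\qquad D_i\le w+t_0+2=(1+O(\delta))w.\tag{13}$$
By Lemma 3.4, $(1-\lambda)G_{ii}(\sigma)\le1+O(\delta)$. The differences $G_{ii}(s_1)-G_{ii}(\sigma)$ are nonnegative, and their sum is at most $w+f(s_1)-f(\sigma)=O(\delta n)$. Hence $\sum_i(g_i-1)_+=O(\delta n)$, and
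$$\sum_i(1-g_i)D_i\le w\big(m-(1-\lambda)\operatorname{tr}G(s_1)+O(\delta n)\big).$$
By (4) and Claim 3,
$$\sum_ig_iD_i=(1-\lambda)\big(w\theta-f'(s_1)\big)\le w\big((1-\lambda)\operatorname{tr}G(s_1)-(1-2\lambda)n+O(\sqrt\delta\,n)\big).$$
When the last two bounds are added, the traces cancel. By (13), $n\le m-(1-2\lambda)n+O(\sqrt\delta\,n)$. $\square$

### 3.3 The case of general digraphs with a spanning tree

We now drop the standing assumptions and combine the two propositions.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $n\ge2$, every weighted digraph on $m$ nodes with a spanning tree, and every non-synchronous equilibrium of (1),*
$$\mu(J)\ge\Big(1-\frac m{2n}-Cn^{-1/40}\Big)\,\mu\big(\Lambda(E)-L\big).\tag{14}$$
*In particular, if $m<2n-2Cn^{39/40}$, then every non-synchronous equilibrium is exponentially unstable, and the initial states whose solutions converge to such an equilibrium form a null set.*

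*Proof.* Infinitesimal rotations lie in $\ker J$, so $\mu(J)\ge0$. Thus (14) holds if $m>2n$. It also holds for bounded $n$ once $C$ is large enough. By Lemma 2.1, we may rescale $A$ so that $\mu(M)=1$.

Suppose that some $v\ne0$ is orthogonal to all the $r_i$. If $My=y$ with $y\neq0$, then $(y_iv)_i$ is an eigenvector of $J$ with eigenvalue 1, and (14) holds.

Otherwise the $r_i$ span $\mathbf R^n$ and $m\ge n$, so (14) holds when $\mu(J)>\frac12-2\delta$. The remaining case is (3). There, Propositions 3.1 and 3.2 give $\lambda\ge1-m/(2n)-O(\sqrt\delta)$, which is (14).

The last assertion is a standard consequence, as in [4]. Apply the center-stable manifold theorem [12] to the time-one map. Each exponentially unstable equilibrium has a neighborhood such that the forward orbits remaining in it lie in a submanifold of positive codimension. Countably many such neighborhoods cover these equilibria, and the time-one map and its inverse preserve null sets. $\square$

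**Remark 3.1.** For strongly connected digraphs in this range of $m$, Lemma 2.1 allows the last factor of (14) to be replaced by $\beta^T\alpha(E)$. Up to the gain $k$, this is the leading dissipation term of the total error function $V(E)=\frac12\beta^TE\beta$ of [2]. The quantity that drives convergence near $E=0$ thus also bounds the rate of instability of every other equilibrium from below.

## 4 Examples

The antipodal pairs of [5] show that the factor 2 in Theorem 3.1 cannot be increased. There, a product of $n$ projections vanishes. To obtain stability we use one more projection, which makes the product supply negative feedback. Notation in this section is independent of Section 3.

For unit vectors, write
$$\langle q_0,\dots,q_l\rangle=(q_0^Tq_1)\cdots(q_{l-1}^Tq_l)(q_l^Tq_0).$$
Since $\operatorname{adj}P_q=qq^T$, this equals $\operatorname{tr}\operatorname{adj}(P_{q_l}\cdots P_{q_0})$. It is therefore the product of the eigenvalues of $P_{q_l}\cdots P_{q_0}$ with one zero omitted.

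**Lemma 4.1.** *For $n\ge2$ there are unit vectors $q_0,\dots,q_n\in\mathbf R^n$, with $q_0,q_n$ linearly independent, such that $P_{q_n}\cdots P_{q_0}$ has $n-1$ eigenvalues with negative real parts and $\langle q_1,\dots,q_n\rangle$ has sign $(-1)^n$.*

*Proof.* For $n=2$, take three vectors at mutual angles $2\pi/3$. The nonzero eigenvalue is $-1/8$, and $\langle q_1,q_2\rangle=1/4$.

Given such a list in $\mathbf R^n$, the number $\langle q_0,\dots,q_n\rangle$ has sign $(-1)^{n-1}$. In particular $q_0^Tq_n\ne0$. Choose a unit vector $u\in\mathbf R^n$ with $(u^Tq_0)(u^Tq_n)(q_0^Tq_n)<0$. In $\mathbf R^{n+1}$, put $q=(u\sin\phi,\cos\phi)$ and consider the list $q,q_0,\dots,q_n$.

For small $\phi>0$, the $n-1$ eigenvalues with negative real parts persist in $P_{q_n}\cdots P_{q_0}P_q$. By the choice of $u$, the number $\langle q,q_0,\dots,q_n\rangle$ has sign $(-1)^n$. So there is one further nonzero eigenvalue, and it is negative. The vectors $q,q_n$ are independent, and $\langle q_0,\dots,q_n\rangle$ has the required sign $(-1)^{n+1}$. $\square$

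**Theorem 4.1.** *Let $n\ge2$, $m\ge2n+1$ and $\eta>0$. There is a strongly connected weighted digraph for which (1) has a Lyapunov stable non-synchronous equilibrium in which every $r_i$ has first coordinate greater than $-\eta$. Every solution starting near it converges exponentially to a non-synchronous equilibrium.*

*Proof.* We absorb $k$ into the weights. Let $v_1,\dots,v_n$ be the standard basis. Let $v_0=-b$, where $b$ is a unit vector with positive entries and $b_1<\eta$. Rotate the list of Lemma 4.1 so that $q_0=v_0$. Change the signs of $q_1,\dots,q_n$ so that their first coordinates are nonnegative. Put $q_l=v_1$ for $n<l\le m-n-1$.

For $\varepsilon>0$, set
$$H=P_{q_n}\cdots P_{q_1},\qquad D=P_{q_0}+\varepsilon\sum_{i=1}^nb_iP_{v_i}.$$
The matrix $D$ is positive definite, and $\det(H+\varepsilon I)=\varepsilon\langle q_1,\dots,q_n\rangle+O(\varepsilon^2)$. For small $\varepsilon$, the matrix $(H+\varepsilon I)D$ therefore has determinant of sign $(-1)^n$. By continuity, $n-1$ of its eigenvalues have negative real parts, so it is Hurwitz. Fix such an $\varepsilon$.

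Name the oscillators $x_0,\dots,x_n,y_1,\dots,y_{m-n-1}$. For $u\in\mathbf R^n$, define
$$S(x)=x_0+\sum_{i=1}^nb_ix_i,\qquad \ell_u(x)=\sum_{i=1}^nu_ix_i+c_uS(x),$$
where $c_u$ is so large that every $x_i$ has a positive coefficient in $\ell_u$. Then $S(v)=0$ and $\ell_u(v)=u$.

Let $\gamma_0=1$ and $\gamma_i=\varepsilon$ for $i\ge1$. With parameters $\Gamma,\kappa>0$, consider
$$
\begin{aligned}
\dot y_1&=P_{y_1}\big(\Gamma S(x)+\ell_{q_1}(x)\big),\\
\dot y_l&=P_{y_l}\big(y_{l-1}+\ell_{q_l-q_{l-1}}(x)\big)&&(2\le l\le n),\\
\dot y_l&=P_{y_l}\,\ell_{q_l}(x)&&(l>n),\\
\dot x_i&=\kappa\gamma_iP_{x_i}F(x,y)&&(0\le i\le n),
\end{aligned}
$$
where
$$F(x,y)=\varepsilon\Gamma S(x)+\sum_{l\ge n}\big(y_l+\ell_{-q_l}(x)\big).$$
This system has the form (1), with nonnegative weights and a strongly connected digraph. At $(x,y)=(v,q)$, the input of $y_l$ equals $q_l$ and $F=0$. So $(v,q)$ is a non-synchronous equilibrium in the required cap.

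The Jacobian at this point maps the tangent space into
$$\mathcal R=\big\{\big((\gamma_iP_{v_i}f)_i,\ (\xi_l)_l\big):f\in\mathbf R^n,\ \xi_l\perp q_l\big\}.$$
The variation of $S$ on $\mathcal R$ is $Df$, so $(f,\xi)$ are coordinates on $\mathcal R$. In these coordinates the linearized system is $\dot f=\kappa\,dF(f,\xi)$ together with
$$
\begin{aligned}
\dot\xi_1&=-\xi_1+\Gamma P_{q_1}Df+O(f),\\
\dot\xi_l&=-\xi_l+P_{q_l}\xi_{l-1}+O(f)&&(2\le l\le n),\\
\dot\xi_l&=-\xi_l+O(f)&&(l>n).
\end{aligned}
$$
Here $O(f)$ denotes linear terms in $f$ that are independent of $\Gamma$ and $\kappa$.

The $\xi$-block is triangular, with all eigenvalues equal to $-1$. Solving $\dot\xi=0$ gives
$$dF=\Gamma(H+\varepsilon I)Df+O(f),$$
which is a Hurwitz map of $f$ for large $\Gamma$. Fix such a $\Gamma$. As $\kappa\to0$, $n$ eigenvalues on $\mathcal R$ are asymptotic to $\kappa$ times those of this map, and the others tend to $-1$. Hence the Jacobian is Hurwitz on $\mathcal R$ for small $\kappa$.

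In particular, the equations $F=0$ and $\dot y=0$ have an invertible derivative along $\mathcal R$. They define, near $(v,q)$, a manifold of equilibria of codimension $\dim\mathcal R$. Lemma 2.4 completes the proof. $\square$

Theorems 3.1 and 4.1 together determine the threshold.

**Theorem 4.2.** *With $C$ as in Theorem 3.1, for all $n\ge2$,*
$$2n-2Cn^{39/40}\le m_*(n)\le2n+1.$$
*The same bounds hold for the least $m$ such that, under some digraph with a spanning tree, a set of initial states of positive measure converges to non-synchronous equilibria.*

**Remark 4.1.** For $m\ge2n+1$, Theorem 4.1 shows that the hemisphere in Theorems 3.1 and 3.3 of [2] cannot be replaced by any larger cap, even if a null set of initial states is discarded. The weights in the example are specially chosen, and we do not claim that its equilibria persist under arbitrary changes of the weights.

## 5 Conclusions

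Under digraphs with a spanning tree, all non-synchronous equilibria of the identical high-dimensional Kuramoto model are exponentially unstable until the number of oscillators is asymptotically twice the dimension. From $2n+1$ oscillators on, Lyapunov stable ones can occur just outside a hemisphere.

The exponent $39/40$ has not been optimized, and the lower bound is informative only for large $n$. We do not know whether $m<2n$ always forces exponential instability. Nor do we know whether rotating or chaotic attractors can obstruct almost global synchronization when $n<m\le(2-\varepsilon)n$.
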